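\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\st}[1]{\mathsf{#1}}

\begin{document}
\title{Horizons and Complexity of Probabilistic Lossy Channel Systems with Rare Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lossy Channel Systems with Rare Losses}
\institute{}
\maketitle

\begin{abstract}
Faure, Finkel and Ye bound the horizon needed to approximate reachability
probabilities in a probabilistic lossy channel system (pLCS). Their bound is
logarithmic in the inverse precision and in the size of the initial state, with
constants that depend on the loss probability $p$. We fix the system and ask
what happens when $p$ tends to $0$. For a fixed target, precision and initial
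state, we show that the least horizon is at most $p^{-O(1)}e^{\pi^2/(6p)}$. For
precisions below $1/6$, a variant of the alternating-bit protocol attains this
bound up to a factor polynomial in $1/p$. We then show that a system can spend
almost as long computing reliably. A fixed pLCS with one channel simulates a
Turing machine on $s$ tape cells for $2^s$ steps, from an encoded input and with
error probability at most $2^{-s}$, as soon as $1/p\ge s(\log s)^{O(1)}$.
Consequently, there is a fixed pLCS for which approximate quantitative
coverability, given the initial state and $p$, is PSPACE-complete when $1/p$ is
written in unary and EXPSPACE-complete when it is written in binary. For constant
precision and at most $1/p$ initial messages, the problem is solvable in time
$2^{O(1/p)}$, and under the Exponential Time Hypothesis this exponent is optimal
up to a polylogarithmic factor.
\end{abstract}

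\section{Introduction}

\paragraph*{General context.}
In a probabilistic lossy channel system (pLCS), a finite control operates on
FIFO channels, and at every step each stored message is lost with probability
$p$~\cite{ABRS05}. To approximate the probability of reaching a target, one
explores the runs until most of them have reached either the target or a state
from which it is unreachable. Faure, Finkel and Ye~\cite{FFY26} collect the
sufficient depths into \emph{truncation sets}. For pLCS, they compute \emph{a
priori} such a horizon, of order $\log(1/\varepsilon)+\log(|x|+1)$, where
$\varepsilon$ is the precision and $|x|$ is the initial number of messages.

This estimate treats $p$ as a constant. However, one protocol may be deployed on
many channels, and on a good channel $p$ is very small. We therefore ask:
\emph{for a fixed system, how do the least horizon and the cost of approximation
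grow as the channel improves?}

\paragraph*{Horizons and complexity.}
Approximation algorithms for pLCS were developed
in~\cite{IN97,Rab03,ABM07,FFFY26}, and exponential tail bounds
in~\cite{ABMS06}. The explicit horizons of~\cite{FFY26} can be as large as
$p^{-\Omega(1/p)}$ (Remark~\ref{rem:compare}). When the system is part of the
input, even reachability is not primitive recursive~\cite{Sch02,CS08}. This says
nothing about a fixed system, for which the states that can cover a target form
a regular set independent of $p$. The closest work on small loss probabilities
is by Abdulla, Ben Henda and Mayr~\cite[Theorem~9.3]{ABM07}, who let a pLCS
imitate a perfect channel system until the first loss. Such a simulation can
keep a non-empty channel intact for only $O(1/p)$ steps. We know of no earlier
matching bounds on horizons as $p\to0$, and of no completeness result for
approximation in a fixed pLCS.

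\paragraph*{Reliable computation.}
G\'acs~\cite{Gac86} built a one-dimensional cellular automaton that computes
reliably although all its cells are noisy. Its cells work in parallel and never
disappear. \c{C}apuni and G\'acs~\cite{CG21} built a reliable Turing machine for
faults that occur only at the head. They observe that a serial machine appears
unable to keep up with a constant fault rate in every stored cell. A pLCS faces
this very difficulty, and we determine, up to polylogarithmic factors, the
memory size at which it becomes fatal.

\paragraph*{Our approach.}
The upper bound on horizons waits for all channels to be empty. The chance of
this is governed by Euler's product $\prod_{j\ge1}(1-(1-p)^j)$, whose partial
products also appear in the study of lossy channel games~\cite{SNLA23}. For the
simulation, we store each symbol as a block of equal messages, and add one
message to each block whenever it is copied. The losses themselves then keep the
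blocks at a suitable size. On top of this we run a machine that tolerates many
adversarial deletions. It uses two known ideas: attaching indices to code symbols
in order to correct deletions, as in~\cite{SZ99}, and managing a large faulty
memory from a small safe one, as in~\cite{FI04}. Here the safe memory must itself
be built inside the channel.

\paragraph*{Contributions.}
\begin{itemize}
\item \emph{The worst-case horizon.} For every system and target, the least
horizon is at most
$\lceil\ln(|x|+1)/p\rceil+p^{-O(1)}e^{\pi^2/(6p)}\ln(2/\varepsilon)$ for
$p\le1/2$ (Theorem~\ref{thm:upper}). The constant $\pi^2/6$ is optimal, even with
one channel, two messages and a control state as target
(Theorem~\ref{thm:lower}).
\item \emph{Reliable computation.} A single-channel pLCS can run a computation of
space $s$ and length $2^s$, from an encoded input and with exponentially small
error, whenever $1/p\ge s(\log s)^{O(1)}$ (Theorem~\ref{thm:sim}). By the first
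result, $1/p=\Omega(s)$ is necessary to delay a verdict for that long.
\item \emph{Complexity.} For one fixed system, approximation is PSPACE-complete
with $1/p$ in unary and EXPSPACE-complete with $1/p$ in binary. It needs space
nearly linear in $1/p$ and, under the Exponential Time Hypothesis (ETH), time
nearly exponential in $1/p$ (Theorem~\ref{thm:complexity}).
\item \emph{Limits of a priori horizons.} Unless $\mathrm P=\mathrm{PSPACE}$, no
algorithm polynomial in $|x|$ and $1/p$ finds horizons for this system within a
factor $2^{(1/p)^{1-\delta}}$ of the least one, for any $\delta>0$
(Corollary~\ref{cor:apriori}).
\end{itemize}

\paragraph*{Roadmap.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:horizon} bounds the
horizon, Section~\ref{sec:sim} constructs the simulation, and
Section~\ref{sec:complexity} derives the complexity results.
Section~\ref{sec:conclusion} lists what remains open.

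\section{Preliminaries}
\label{sec:prelim}

\subsection{Systems and horizons}

We use the loss-action semantics of~\cite{FFY26}. A \emph{system} has finitely
many control states, channels, messages and rules. A rule changes the control
state and is an emission $!a$, a reception $?a$, or internal. A reception is
enabled when $a$ is at the head of its channel, and the other rules are always
enabled. Rules have positive integer weights, and every control state has an
outgoing emission or internal rule.

A system and a number $p\in(0,1)$ define a pLCS, that is, a Markov chain $(X_n)$
on the set $S$ of configurations. In one step, each message is first lost
independently with probability $p$. Then an enabled rule is chosen with
probability proportional to its weight. We write $q=1-p$, and $|x|$ for the
number of messages in $x$. Equivalently, each message has an independent
\emph{lifetime} $G$ with $\Prob(G>n)=q^n$. If it is emitted at step $t$, it is lost
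at step $t+G$ unless it has been received before. Initial messages count as
emitted at step $0$.

For $A\subseteq S$, let $\tau_A$ be the hitting time of $A$, and let
$\widetilde A$ be the set of configurations from which $A$ is unreachable. This
set does not depend on $p$.

\begin{definition}[Truncation set~\cite{FFY26}]
The truncation set is
$n_A^*(\varepsilon,x)=\{n\in\Nat:\Prob_x(\tau_{A\cup\widetilde A}>n)\le\varepsilon\}$.
We call its minimum the \emph{least horizon} and denote it by
$h_A(p,\varepsilon,x)$.
\end{definition}

For $A$ upward-closed in the subword order, the \emph{approximate quantitative
coverability problem} (AQCP)~\cite{FFFY26} asks for a rational $p^*$ with
$p^*\le\Prob_x(\tau_A<\infty)\le p^*+\varepsilon$. We identify a control state
with the upward-closed set of its configurations. We write $\log$ for the binary
logarithm.

\subsection{Euler's product}

Put $u_j=1-q^j$, $\Phi(n)=\prod_{j>n}u_j$ and $\varphi=\Phi(0)$. The first
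estimate below is classical.

\begin{lemma}
\label{lem:euler}
Let $p\le1/2$. Then $\frac{p}{30}e^{\pi^2/(6p)}\le1/\varphi\le e^{\pi^2/(6p)}$.
Moreover, $u_n^N\le\Phi(n)$ for all $n\ge1$ and $N\ge1/p$.
\end{lemma}

\begin{proof}
Let $\lambda=-\ln q$, so that $1/p-1\le1/\lambda\le1/p$. The function
$g(y)=-\ln(1-e^{-y})=\sum_{k\ge1}e^{-ky}/k$ is decreasing and has integral
$\pi^2/6$ on $(0,\infty)$. Hence $\ln(1/\varphi)=\sum_{j\ge1}g(j\lambda)$ lies
between $\pi^2/(6\lambda)-\lambda^{-1}\int_0^\lambda g$ and $\pi^2/(6\lambda)$.
Since $g(y)\le\ln(2/y)$ on $(0,1]$, we have
$\lambda^{-1}\int_0^\lambda g\le\ln(2e/p)$. The first claim follows from
$2e^{1+\pi^2/6}<30$. For the second, $u_{n+i}=1-q^iq^n\ge u_n^{q^i}$ and
$\sum_{i\ge1}q^i\le N$. \qed
\end{proof}

\section{The worst-case horizon}
\label{sec:horizon}

\subsection{An upper bound for all systems}

\begin{theorem}
\label{thm:upper}
For every system and every $A\subseteq S$, there is a constant $K$ such that, for
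all $p\le1/2$, $\varepsilon\in(0,1)$ and $x\in S$,
\[
h_A(p,\varepsilon,x)\le\Big\lceil\frac{\ln(|x|+1)}{p}\Big\rceil
+p^{-K}e^{\pi^2/(6p)}\ln\frac2\varepsilon .
\]
\end{theorem}

\begin{proof}
Let $F=A\cup\widetilde A$. Every configuration has a successor and can reach $F$.
From each of the finitely many configurations with empty channels, fix a run of
positive length to $F$. There are constants $\ell$ and $k$ such that these runs
have length at most $\ell$ and probability at least $p^k$ for all $p\le1/2$. Put
\[
T=\lceil\ln(8/p)/p\rceil,\qquad H=T+\ell,\qquad\delta=p^k\varphi .
\]

Start from any $y\in S$. Draw in advance a lifetime $G_t$ for the message emitted
at step $t$, whether or not there is one. The channels are empty after the losses
of step $T$ if all initial lifetimes are at most $T$ and $G_t\le T-t$ for
$1\le t<T$. This has probability at least $(1-|y|q^T)\varphi$. From then on, the
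chain behaves as if started with empty channels. Therefore
$\Prob_y(\tau_F\le H)\ge\delta(1-|y|q^T)$.

At most one message is emitted per step, so $\Exp_y|X_n|\le q^n|y|+1/p$. Let
$V(y)=1+\eta|y|$ with $\eta=\delta p/2$. Since $q^H\le q^T\le p/8$,
\begin{align*}
\Exp_y\big[V(X_H)\mathbf 1_{\tau_F>H}\big]
&\le1-\delta+\delta q^T|y|+\eta q^H|y|+\delta/2\\
&\le1-\delta/2+\eta|y|/2\ \le\ (1-\delta/2)V(y).
\end{align*}
For $T_0=\lceil\ln(|x|+1)/p\rceil$ we have
$\Exp_xV(X_{T_0})\le1+\eta(1+1/p)\le2$. The Markov property and $V\ge1$ give
$\Prob_x(\tau_F>T_0+jH)\le2(1-\delta/2)^j$. It remains to take
$j=\lceil(2/\delta)\ln(2/\varepsilon)\rceil$ and to apply Lemma~\ref{lem:euler}.
\qed
\end{proof}

\subsection{A matching system}

For a matching lower bound, reaching a control state must require an almost empty
channel. A system cannot test emptiness, and each reception helps to empty the
channel. We use an alternating bit~\cite{BSW69} to detect that the channel has
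emptied, and two extra emissions to compensate for each reception.

The system $\mathcal B$ has one channel and messages $0$ and $1$. Its rules, all
of weight $1$, are an internal loop on $\st{win}$ and, for $a\in\{0,1\}$,
\begin{gather*}
\st{start}_a\xrightarrow{!a}\st{test}_a\xrightarrow{!a}\st{wait}_a
\xrightarrow{?a}\st{pad}_a\xrightarrow{!a}\st{pad}'_a\xrightarrow{!a}\st{start}_{1-a},\\
\st{wait}_a\xrightarrow{!a}\st{wait}_a,\qquad\st{test}_a\xrightarrow{?a}\st{win}.
\end{gather*}
Let $x_0=(\st{start}_0,1)$. Every configuration can reach $\st{win}$, so
$\widetilde{\st{win}}=\emptyset$.

\begin{theorem}
\label{thm:lower}
In $\mathcal B$, for all sufficiently small $p$ and all $\varepsilon<1/6$,
\[
h_{\st{win}}(p,\varepsilon,x_0)\ge p^6e^{\pi^2/(6p)}\ln\frac1{6\varepsilon}.
\]
\end{theorem}

\begin{proof}
A \emph{round} begins at each visit to a state $\st{start}_a$. At that moment the
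channel contains only the letter $1-a$, and these \emph{old} letters can leave it
only by being lost. Number the steps of each round from $1$, and let $G_i$ be the
step of round $i$ at which its last old letter is lost. If $G_i\ge3$, the round
avoids $\st{win}$ and is almost surely followed by another one.

\emph{One round.} We claim that, given the history before round $i$ and given
$G_i=g\ge3$, we have for all $n\ge1$
\begin{equation}
\label{eq:round}
\Prob(G_{i+1}\le n)\le u_n\,\frac{\Phi(n+2)}{\Phi(n+1+g)}.
\end{equation}
Toss a fair coin at each step, and let $\st{wait}_a$ receive exactly when the
reception is enabled and the coin shows heads. Let $t\ge g$ be the first step
from $g$ on with heads. Steps $1,\dots,t-1$ are emissions. Given $t$, the number
$Y$ of letters present after the losses of step $t$ is thus a sum of independent
Bernoulli variables with parameters $q,\dots,q^{t-1}$.

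Let $Z$ be the number of letters just after the reception of this round. Then
$Z\ge Y-1$: equality holds if $Y\ge1$, and otherwise the inequality is trivial.
These $Z$ letters go through two more steps, in which two letters are added,
before the next round begins. Hence
\[
\Prob(G_{i+1}\le n)=u_nu_{n+1}\Exp\big[u_{n+2}^Z\big]
\le\frac{u_nu_{n+1}}{u_{n+2}}\prod_{j=1}^{g-1}(1-q^jq^{n+2}),
\]
which implies~\eqref{eq:round} because $u_{n+1}\le u_{n+2}$.

\emph{An invariant.} Let $J$ have distribution function $\Phi$ on $\Nat$, so that
$\Prob(J=m)=q^m\Phi(m)$. Fix $n\ge1$ and put $D_m=\prod_{j=m+1}^{m+n}u_j$. Then
$D_{-1}=0$, $D_m\to1$ and $D_m-D_{m-1}=u_nq^m\prod_{j=m+1}^{m+n-1}u_j$. By
telescoping,
\begin{equation}
\label{eq:telescope}
\Exp\Big[\frac1{\Phi(n-1+J)}\Big]
=\sum_{m\ge0}q^m\prod_{j=m+1}^{m+n-1}u_j=\frac1{u_n}.
\end{equation}
Let $E_i$ be an event on which round $i$ exists. Assume that it depends only on
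the history before this round, on $G_i$ and on auxiliary randomness, and that
\begin{equation}
\label{eq:inv}
\Prob(G_i\le n\mid E_i)\le\Phi(n+2)\qquad\text{for all }n\ge1.
\end{equation}
Let $E_{i+1}=E_i\cap\{G_i\ge3\}$. Then $\Prob(E_{i+1}\mid E_i)\ge1-\Phi(4)$.
Conditioning on $G_i\ge3$ increases $G_i$ stochastically, so $G_i+2$ dominates
$J$ given $E_{i+1}$. As $1/\Phi$ is decreasing, \eqref{eq:round}
and~\eqref{eq:telescope} give~\eqref{eq:inv} for $i+1$.

\emph{Initialization.} The event $G_1>\lceil1/p\rceil$ has probability
$1/e+o(1)$. On this event, the number $N$ of letters at the start of round $2$
dominates, up to subtracting $1$, a sum of independent Bernoulli variables with
parameters $q^{j+2}$, $1\le j\le\lceil1/p\rceil$. This sum has mean
$(1-1/e+o(1))/p$ and variance $O(1/p)$. By Chebyshev's inequality, for small $p$,
round $2$ starts with $N\ge1/(2p)$ with probability at least $1/3$.

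Given $N$, draw an independent copy $G'$ of $G_2$. Let $E_2$ be the event that
$N\ge1/(2p)$ and $G_2$ is the larger of the two, ties being broken by a fair
coin. Then $\Prob(E_2)\ge1/6$. By symmetry, given $N$ and $E_2$, the variable
$G_2$ has the distribution function $u_n^{2N}$ of $\max(G_2,G')$. So
Lemma~\ref{lem:euler} gives~\eqref{eq:inv} for $i=2$.

We conclude that, for small $p$,
\[
\Prob_{x_0}(\tau_{\st{win}}>n)\ge\Prob(E_{n+2})\ge\tfrac16(1-\Phi(4))^n
\ge\tfrac16e^{-2n\Phi(4)}.
\]
Finally, $\Phi(4)\le\varphi/p^4\le30p^{-5}e^{-\pi^2/(6p)}$. \qed
\end{proof}

\begin{remark}
\label{rem:compare}
The horizon computed from the drift condition in~\cite[Section~5]{FFY26} is at
least $1/\delta_0$. Here $\delta_0$ is a lower bound on the probability of
entering $A\cup\widetilde A$ within $\ell_0$ steps, valid from all configurations
with at most $2/p$ messages. The depth $\ell_0$ comes from the backward
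coverability algorithm and does not depend on $p$. In $\mathcal B$, the
configuration $(\st{wait}_0,1^{\lfloor2/p\rfloor})$ must lose all its messages to
win, so $\delta_0\le(\ell_0p)^{\lfloor2/p\rfloor}$. Theorem~\ref{thm:upper} thus
improves the exponent from at least $(2-o(1))\ln(1/p)/p$ to $(\pi^2/6+o(1))/p$.
\end{remark}

\section{Reliable computation in one lossy channel}
\label{sec:sim}

The system $\mathcal B$ merely waits for a rare event, so its long horizon does
not make it hard to analyse. We now show that a pLCS can carry out an arbitrary
computation of almost the same length.

\begin{theorem}
\label{thm:sim}
For every deterministic one-tape Turing machine $\mathcal M$, there are a
constant $c$ and a single-channel system, with absorbing control states
$\st{acc}$ and $\st{rej}$, such that the following holds. Given a configuration
$C$ of $\mathcal M$ on $s\ge c$ tape cells, one can compute in logarithmic space
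a configuration $x_C$ with $|x_C|\le s\log^cs$. Assume that $\mathcal M$ halts
from $C$ after $t\le2^s$ steps without leaving these cells, and that
$0<p\le1/(s\log^cs)$. Then, with probability at least $1-2^{-s}$, the chain
started in $x_C$ enters the control state matching the verdict of $\mathcal M$,
after at least $t$ and at most $(t+1)2^{\log^cs}/p$ steps.
\end{theorem}

Neither the system nor $x_C$ depends on $p$. The proof goes through an
intermediate model, which separates the probabilistic argument from the coding
argument.

\subsection{Sweeping machines and their implementation}

\begin{definition}[Sweeping machine]
A \emph{sweeping machine} is a deterministic finite automaton that repeatedly
rewrites a word, whose letters are called \emph{cells}. Depending on its state,
it may begin a \emph{sweep} by writing one cell, which we say it \emph{creates}.
It then reads the word from left to right. On each cell, it changes state and
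writes either one cell or nothing. At the end of the word, it changes state again
and may halt with a verdict. The written word is the input of the next sweep. A
\emph{fault} of a sweep is the deletion of one cell, either from the word that it
is about to read or from the word that it has written.
\end{definition}

We implement such a machine by a system with one channel. The message for a cell
consists of its letter, its position modulo $2$ in the written word, and a
\emph{parity} bit that alternates from one sweep to the next. The control stores
the state of the machine, the previous message received, and the message for the
cell being written. A \emph{waiting} state has an internal loop and a reception
rule for every message, all of weight $1$. Each reception of a message $\mu$ is
followed by exactly three deterministic steps, padded with internal rules, which
process $\mu$ as follows and return to a waiting state.
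\begin{enumerate}
\item If $\mu$ and the previous message have different parities, the reception
has ended the sweep. If the machine halts, the reception leads directly to
$\st{acc}$ or $\st{rej}$. Otherwise a new sweep begins. If it creates a cell, one
message is emitted for that cell.
\item If $\mu$ differs from the previous message, its letter is the next cell
read. If the machine writes a cell in response, \emph{two} messages are emitted
for that cell.
\item If $\mu$ equals the previous message, one more message is emitted for the
cell written in response to the current cell, if there is one.
\end{enumerate}
Call \emph{stretch} a maximal factor of equal messages. A received stretch of
length $k$ counts as one cell, and is answered by $k+1$ messages or by none.

A \emph{checkpoint} is a configuration just after a reception that ends a sweep.
Its \emph{content} is the received message followed by the channel, and all its
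messages have the same parity. Its \emph{word} has one cell for each stretch of
the content. If the channel is empty after the losses of a waiting step, the
system is blocked forever. We then say that the sweep ends with empty content.

Deleting messages and then collapsing stretches yields a subword of the original
collapsed word. Hence the successive checkpoints form an execution of the
sweeping machine with faults. The next lemma bounds the number of faults over
exponentially many sweeps.

\begin{lemma}
\label{lem:faults}
Let $f\le M$ and $w$ be positive integers, with $f$ even, and let
\[
0<p\le10^{-10}\min\Big(\frac{f^2}{M^3},\frac1{Mw^2}\Big),\qquad
\Lambda=8\big\lceil\sqrt{2M/p}\,\big\rceil .
\]
Start at a checkpoint whose content has length at most $\Lambda$. Call a sweep
\emph{covered} if it is among the first $2^w-1$ sweeps, and the initial cells
together with those created up to and including this sweep number at most $M$.
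With probability at least $1-2^{w+1}e^{-M/4}-2^{-f}$:
\begin{enumerate}
\item each covered sweep lasts at most $7\Lambda\le1/p$ steps and ends with a
content of length at most $\Lambda$;
\item the covered sweeps have at most $f$ faults in total.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta=14p\Lambda\le320\sqrt{Mp}$. The assumption on $p$ gives
\[
M\le\Lambda/8,\qquad\theta\le f/(100M),\qquad\theta\le1/(2w).
\]
Whether a sweep is covered is known when it starts. Condition on the history up
to the start of a covered sweep whose content has length $L\le\Lambda$.

\emph{Duration.} The sweep has at most $3L$ deterministic steps and $L$
receptions. Unless the system blocks, each waiting step is a reception with
probability $1/2$. By Hoeffding's inequality, $4\Lambda$ waiting steps suffice,
except with probability $e^{-\Lambda/2}\le e^{-M/4}$.

\emph{Length.} The sweep writes at most $M$ cells. So it emits at most
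$L-L'+M$ messages, where $L'$ is the number of messages of the content that are
lost. If $L\le\Lambda/2$, this is at most $\Lambda$. Otherwise it suffices to show
that $L'\ge M$. Among the last $\Lambda/4$ messages of the content, the number
with remaining lifetime at most $\Lambda/8$ is binomial, with mean
\[
\frac\Lambda4\big(1-q^{\Lambda/8}\big)\ge\frac{p\Lambda^2}{64}\ge2M.
\]
By Chernoff's bound there are at least $M$ of them, except with probability
$e^{-M/4}$. Each has at least $\Lambda/4$ messages ahead of it in the channel. If
$L'<M$, more than $\Lambda/4-M\ge\Lambda/8$ of those are received before it can
be, so it is lost. Thus $L'\ge M$ after all.

A union bound shows that item~1 fails with probability at most
$2^{w+1}e^{-M/4}$.

\emph{Blocks.} A \emph{block} is a stretch of the initial content, or the
sequence of messages emitted for one cell. It is \emph{extinct} if all its
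messages are lost during the covered sweeps. Shortening a block causes no fault.
Removing it decreases the number of stretches by at most two, since its
neighbours may merge. So there are at most twice as many faults as extinct
blocks.

Give the initial and created blocks distinct \emph{names} in $\{1,\dots,M\}$, and
\emph{age} $1$. If a received stretch begins with a message from the block of
name $i$ and age $a$, the block emitted in response gets name $i$ and age $a+1$.
All received messages of one block lie in the same stretch. Hence each name has
at most one block of each age, and at most one extinct block.

\emph{Labels.} In the block of name $i$ and age $1$, label one message $(i,1,1)$.
A later block of this name, of age $a+1$, consists of one copy of each message of
a received stretch, and of one extra message. Label the copy of $(i,a,j)$ by
$(i,a+1,j)$, and the extra message by $(i,a+1,a+1)$. All other messages are
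unlabelled. Each label is used at most once and is determined when its message is
emitted. We may therefore draw in advance independent lifetimes for all labels
$(i,a,j)$ with $i\le M$ and $j\le a\le2^w$.

Call a label \emph{short} if its lifetime is at most $14\Lambda$. This has
probability at most $\theta$. A message stays in the channel during at most two
sweeps. So, under item~1, every labelled message lost during the covered sweeps
has a short label.

Call $i$ \emph{bad} if there is an $a\le2^w$ such that, for every $j\le a$, one of
the labels
\begin{equation}
\label{eq:lineage}
(i,j,j),\ (i,j+1,j),\ \dots,\ (i,a,j)
\end{equation}
is short. Suppose that the block of name $i$ and age $a$ is extinct. For each
$j\le a$, the message $(i,j,j)$ exists, and it is copied along~\eqref{eq:lineage}
until one copy is lost. Under item~1, the name $i$ is therefore bad.

\emph{Counting bad names.} For fixed $a$, the lists~\eqref{eq:lineage} are
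disjoint and have lengths $1,\dots,a$. Since $k\theta\le1/2$ for $k\le w$,
\[
\Prob(i\text{ is bad})\le\sum_{a=1}^{2^w}\ \prod_{k=1}^{\min(a,w)}k\theta
\le\sum_{a=1}^{2^w}\theta\,2^{1-\min(a,w)}\le4\theta .
\]
Different names are bad independently. The probability that at least $f/2$ are
bad is at most
$\binom M{f/2}(4\theta)^{f/2}\le(8eM\theta/f)^{f/2}\le2^{-f}$. Outside this
event, item~1 implies item~2. \qed
\end{proof}

\subsection{A code for the simulated tape}

It remains to design a sweeping machine that tolerates $f$ faults for each step
of $\mathcal M$. From now on, $s$ is sufficiently large and $f=4s$. A
configuration of $\mathcal M$ is a word of length $s$ over a fixed alphabet.

We use the following known fact. Given a solvable system of $n$ linear equations
in at most $n$ unknowns over a prime field of size $O(n)$, a solution can be
found by uniform circuits of polynomial size and polylogarithmic
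depth~\cite{BGH82,Mul87}, and hence in space $(\log n)^{O(1)}$~\cite{Bor77}.

\begin{lemma}
\label{lem:code}
There are an encoding $\Enc(C)\in\{0,1,\#\}^*$ of length $O(s\log s)$, computable
in logarithmic space, and a Turing transducer $\mathcal R$ with work space
$(\log s)^{O(1)}$, with the following property. Given $s$ and a word obtained
from $\Enc(C)$ by at most $2f$ deletions, $\mathcal R$ returns the verdict if $C$
is halting, and outputs $\Enc(C')$ if $C$ has a successor $C'$ on the same cells.
\end{lemma}

\begin{proof}
We use a Reed--Solomon code with indices. Work modulo the least prime above
$50s$. Let $g$ be the polynomial of degree less than $s$ whose coefficients are
the letters of $C$. For $z=0,\dots,50s-1$, the word $\Enc(C)$ lists $z$ and
$g(z)$ in fixed-width binary, followed by $\#$.

To decode, cut the word into pieces at the symbols $\#$. Let $y_z$ be the value
in the first piece of the correct length with index $z$, or $0$ if there is none.
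A deletion replaces at most two pieces by one, so it changes at most three values
$y_z$. Hence $y_z\ne g(z)$ for at most $24s$ indices.

Following Welch and Berlekamp~\cite{WB86}, solve the linear equations
$Q(z)=y_zE(z)$ for polynomials $E$ monic of degree $24s$ and $Q$ of degree less
than $25s$. A solution exists: let $E$ vanish at the wrong indices and let
$Q=gE$. For any solution, $Q-gE$ has at least $26s$ roots, so $Q=gE$. A second
linear system then gives $g$, and hence $C$. Computing $C'$ and encoding it take
logarithmic space. Finally, a fixed composition of maps computable in
polylogarithmic space, with outputs of polynomial length, is computable in
polylogarithmic space. \qed
\end{proof}

Fix $m=\lceil\log s\rceil^{c_1}\ge10$, with $c_1$ so large that
$|\Enc(C)|\le fm$ and that $m$ tape cells can hold the work tape of $\mathcal R$
and the binary counters used below. Put $N=10fm$ and $M=3N$.

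\subsection{Tolerating adversarial deletions}

\paragraph*{Stacks.}
A cell is a \emph{blank}, a \emph{spare}, or a symbol of one of a fixed number of
stacks with disjoint alphabets. A stack is the subsequence of its symbols in the
word, top first. Each of the following operations takes one sweep.
\begin{itemize}
\item \emph{Pop} replaces the first symbol of a given stack by a blank and
remembers it, or finds that the stack is empty.
\item \emph{Push} writes a symbol in the first cell and shifts the word to the
right until a blank is overwritten. It requires a blank.
\item \emph{Grow} creates a spare.
\item \emph{Renew} removes all blanks and turns all spares into blanks.
\end{itemize}
A fault deletes one blank, one spare, or one symbol anywhere in one stack.

\paragraph*{A safe work tape.}
The finite state drives a Turing machine, the \emph{controller}, which has a work
tape of $m$ cells and can operate on the stacks. The scanned tape cell is kept in
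the finite state. The tape cells on its left and right are kept on two stacks.
Each is represented by a \emph{group} of equal symbols, which record its content
and its position modulo $2$.

The size of the groups is set by a unary stack, the \emph{ruler}. To write a
group, pop the ruler until it is empty. For each symbol popped, push one symbol
of the group and one symbol on a twin stack, which then becomes the ruler. The
number of symbols written thus lies between the final and the initial size of the
ruler. To read a group, pop until the stack is empty or a different symbol
appears, and push that symbol back. A move of the head writes one group and reads
one. The work tape behaves correctly as long as faults never delete a whole
group.

\paragraph*{Phases.}
The encoded configuration is stored on a stack $I$. One \emph{phase} of the
controller consists of four stages.
\begin{enumerate}
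\item Run $\mathcal R$ on $I$, pushing its output on a stack $O$. Each access to
the input is a \emph{scan}: move $I$ to an auxiliary stack, counting its symbols
and noting the requested one, and move it back. If the count differs from that of
the previous scan of this phase, empty $O$ and restart $\mathcal R$. If
$\mathcal R$ returns a verdict, halt with it. Otherwise, when it finishes, empty
$I$ and move $O$ onto $I$.
\item Counting on the work tape, push $5f$ symbols on an empty unary stack. Make
it the ruler, and empty the old ruler.
\item Counting on the work tape, grow $N$ times.
\item Reset the work tape so that it holds only $s$. Move the head from end to
end and back, so that every group is rewritten. Renew.
\end{enumerate}

A state and word of the sweeping machine are \emph{sound for $C$} if:
\begin{itemize}
\item the controller is at the start of a phase, with $s$ on its work tape;
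\item $I$ holds $\Enc(C)$ with at most $f$ deletions;
\item the ruler has between $4f$ and $5f$ symbols, each group has between $2f$
and $5f$ symbols, and the remaining stacks are empty;
\item there are between $N-f$ and $N$ blanks, and no spares.
\end{itemize}

\begin{lemma}
\label{lem:phase}
There is $w=O(m)$ such that the following holds. Let $C$ be halting or have a
successor $C'$ on the same cells. Every execution of a phase that starts sound
for $C$ and has at most $f$ faults ends after fewer than $2^w$ sweeps. It ends
with the correct verdict in the first case, and sound for $C'$ in the second. Its
word is never empty, and its initial and created cells number at most $M$.
\end{lemma}

\begin{proof}
We check, by induction along the execution, that all operations behave as
specified. The ruler and its twin keep at least $3f$ symbols, so every group is
written with between $3f$ and $5f$ symbols. Every group, old or new, therefore
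starts with at least $2f$ symbols and loses at most $f$ of them to faults. Hence
the work tape is correct.

The word seen by a scan is a subword of the word seen by the previous scan, and
is obtained from $\Enc(C)$ by at most $2f$ deletions. Two consecutive scans with
equal counts thus see the same word. So each attempt at running $\mathcal R$ is a
prefix of its computation on a single input to which Lemma~\ref{lem:code}
applies. The count decreases by at most $f$ during the phase, so there are at
most $f$ restarts. The last attempt returns the correct verdict or outputs
$\Enc(C')$.

The stacks hold at most $2fm$ symbols of code words, $5fm$ symbols of groups and
$10f$ symbols of rulers, hence at most $8fm$ in all. Until the final renewal, at
least $N-2f>8fm$ cells are not spares. So a blank is available for every push,
and the word is not empty. There are at most $N+8fm$ initial cells and $N$
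created cells, hence at most $M$ in all.

If $C$ is not halting, then the final content of $I$, the ruler, the groups and
the blanks were all produced during this phase. Each has suffered at most $f$
deletions since, which gives soundness for $C'$.

Finally, an attempt has $2^{O(m)}$ steps of $\mathcal R$. The number of attempts,
the cost in sweeps of one step, and the cost of all remaining work are polynomial
in $s$. Since $m\ge\log s$, the phase has $2^{O(m)}$ sweeps. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sim}]
Take the system that implements this sweeping machine. Since $f=4s$, $M=120sm$
and $w=O(m)$, Lemma~\ref{lem:faults} applies whenever $1/p$ exceeds a suitable
constant times $sm^3$. This holds if $c$ is large enough.

Consider the word that is sound for $C$ with $\Enc(C)$ intact, $N$ blanks, and a
ruler and groups of size $5f$. Let $x_C$ be the checkpoint that represents it with
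one message per cell. It is computable in logarithmic space, and its content has
length at most $M\le\min(\Lambda,s\log^cs)$.

Suppose that a phase starts at a sound checkpoint with content of length at most
$\Lambda$, and that the conclusions of Lemma~\ref{lem:faults} hold from there. We
show by induction that all sweeps of the phase are covered. If the sweeps so far
are covered, they have at most $f$ faults. Apply Lemma~\ref{lem:phase} to their
continuation without further faults. It shows that the word is not empty, so the
system is not blocked, and that the next sweep of the phase, if any, is covered.

The phase therefore ends within $2^w/p$ steps, either with the correct verdict or
at a checkpoint that is sound for the next configuration and has content of
length at most $\Lambda$. For large $s$, the probability of failure is at most
$2^{w+1}e^{-M/4}+2^{-f}\le2^{1-4s}$. By the strong Markov property, all $t+1$
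phases succeed except with probability $(t+1)2^{1-4s}\le2^{-s}$. Each phase takes
at least one step, which gives the lower bound on the time. \qed
\end{proof}

\section{Complexity for a fixed system}
\label{sec:complexity}

In this section the system and the target are fixed. The input contains the
initial configuration $x$ and an integer $r\ge2$, and $p=1/r$.

\subsection{Approximating the probability}

\begin{proposition}
\label{prop:algo}
For a fixed system and a fixed upward-closed target, the AQCP with precision
$\varepsilon=2^{-b}$ can be solved in time $2^{O(B)}$, and also in space $O(B^2)$,
where $B=|x|+r+b$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:upper}, $2^k\in n_A^*(\varepsilon/4,x)$ for some $k=O(B)$. So
the runs that first reach $A$ after step $2^k$ have probability at most
$\varepsilon/4$. By independence of the lifetimes,
$\Exp_x[2^{|X_t|}]\le2^{|x|}\prod_{j\ge0}(1+q^j)\le2^{|x|}e^r$. Hence, for some
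$L=O(B)$, the runs that exceed $L$ messages within $2^k$ steps also have
probability at most $\varepsilon/4$.

Make $A$ absorbing and discard the configurations with more than $L$ messages.
This leaves a substochastic matrix of dimension $2^{O(B)}$. Each entry is a sum
over loss patterns, computable in time $2^{O(B)}$ and space $O(B\log B)$. Square
the matrix $k$ times, rounding down. In the maximum row-sum norm, each squaring
at most doubles the previous error. So $O(B)$ bits per entry keep the total
rounding error below $\varepsilon/2$. This takes time $2^{O(B)}$. Recomputing the
entries recursively, instead of storing them, uses $k$ levels of $O(B)$ space.
\qed
\end{proof}

The \emph{gap problem} asks whether $\Prob_x(\tau_{\st{acc}}<\infty)$ is at least
$2/3$ or at most $1/3$, under the promise that one of the two holds. Solving the
AQCP with precision $1/4$ decides it.

\begin{theorem}
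\label{thm:complexity}
There are a single-channel system $\mathcal U$ and a constant $d$ such that the
gap problem for $\mathcal U$:
\begin{enumerate}
\item is PSPACE-complete when $r$ is written in unary;
\item is EXPSPACE-complete when $r$ is written in binary;
\item cannot be solved in deterministic space $O(r/\log^dr)$, nor, under ETH, in
time $2^{O(r/\log^dr)}$, even on inputs with $|x|\le r$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:algo}. For the lower bounds,
apply Theorem~\ref{thm:sim} to a universal machine $\mathcal M$ with linear space
overhead and polynomial time overhead. Consider a language decidable in space
$\sigma(k)\ge k$ on inputs of length $k$. Then $\mathcal M$ decides it in space
$O(\sigma(k))$, and hence in time $2^{O(\sigma(k))}$. So it halts within $2^s$
steps on $s$ cells, for some $s=\Theta(\sigma(k))$. Let $C$ be its initial
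configuration. For polynomial $\sigma$, the pair $(x_C,s\lceil\log s\rceil^c)$ is
an equivalent instance of the gap problem, computable in logarithmic space. This
proves item~1.

For item~3, take $\sigma$ linear and $d=c+2$. The instance has $|x_C|\le r$ and
$r/\log^dr=O(k/\log^2k)$. An algorithm with the stated space would decide every
linear-space language in space $o(k)$, contradicting the space hierarchy theorem.
A 3-CNF formula with $v$ variables and $O(v)$ clauses has length $k=O(v\log v)$,
and its satisfiability is decidable in linear space. An algorithm with the stated
time would decide it in time $2^{o(v)}$. This contradicts ETH, by the
sparsification lemma~\cite{IPZ01}.

For item~2, we have $s=2^{k^{O(1)}}$, and $x_C$ is too long to write down. We add
to the sweeping machine a prologue that builds it, and let $\mathcal U$ be the
resulting system. The prologue starts from a word holding the input of
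$\mathcal M$ and $s$ in binary. It precedes each push by a grow and a renew. In
the absence of faults it is therefore an ordinary multi-stack machine, and its
word is never empty. It fills the stacks as in $x_C$, pushes $N$ symbols on one
auxiliary stack, and empties its other auxiliary stacks. It then pops these $N$
symbols, growing once for each, and renews. The result is sound for $C$. The
numbers of sweeps and of cells are bounded by some $V=s^{O(1)}$.

Start the prologue with one message per cell, and first run it without losses. A
block gains one message per sweep, so every content has length at most
$Z=V(V+1)$. The channel holds at most $2Z$ messages, and the expected duration is
at most $5ZV$. By coupling with this run, the probability of any loss during the
prologue is at most $10Z^2Vp$. Choose $r=s^{c'}$, with $c'$ so large that this is
at most $1/10$, that $Z\le\sqrt r\le\Lambda$, and that $r\ge s\log^cs$. The
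analysis of the phases in Theorem~\ref{thm:sim} applies from every sound
checkpoint with content of length at most $\Lambda$. The verdict is thus correct
with probability at least $9/10-2^{-s}\ge2/3$. The initial configuration and the
binary expansion of $r$ are computable in time polynomial in $k$. \qed
\end{proof}

\subsection{Approximating the least horizon}

For $|x|\le r$ and constant precision, Theorem~\ref{thm:upper} gives a horizon
$2^{O(r)}$ without inspecting $x$. In the worst case, an efficient inspection of
$x$ cannot get much closer to the least horizon.

\begin{corollary}
\label{cor:apriori}
Let $\delta\in(0,1)$. Unless $\mathrm P=\mathrm{PSPACE}$, no algorithm running in
time polynomial in $r$ returns, for $\mathcal U$ and all inputs with $|x|\le r$,
an element of $n^*_{\st{acc}}(1/3,x)$ that is at most
$2^{r^{1-\delta}}h_{\st{acc}}(1/r,1/3,x)$.
\end{corollary}

\begin{proof}
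Take a PSPACE-complete language decidable in linear space. Modify its machine so
that it always accepts: it does so within $2^{O(k)}$ steps on positive instances,
and only after counting to $2^{k^2}$ on negative ones. Apply the reduction above,
with $s=\Theta(k^2)$. Then $r^{1-\delta}=o(k^2)$.

On a positive instance, Theorem~\ref{thm:sim} bounds the least horizon by
$2^{O(k)}$, so the algorithm returns $2^{o(k^2)}$. On a negative instance, with
probability at least $1-2^{-s}$, the run reaches $\st{acc}$ but needs at least
$2^{k^2}$ steps to do so. Such a run never visits $\widetilde{\st{acc}}$. So every
element of the truncation set is at least $2^{k^2}$, and the output distinguishes
the two cases. \qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For a fixed pLCS, horizons depend only logarithmically on the inverse precision
and on the size of the initial state, but they can depend exponentially on $1/p$.
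The worst-case rate is exactly $\pi^2/6$. A single lossy channel can also serve as
a reliable memory of size nearly $1/p$ for a nearly exponential time. Under ETH,
replacing path exploration by another method therefore cannot make approximation
much cheaper in the worst case.

We leave two questions open. The first is whether the polylogarithmic factor in
Theorem~\ref{thm:sim} can be removed and, if so, how many bits per unit of $1/p$ a
channel can sustain. The second concerns the $\nu$-pLCS of~\cite{FFY26}, whose
burst emissions are not covered by Theorem~\ref{thm:upper}: which function of the
burst distribution replaces $\pi^2/6$?

\end{document}
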